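# Which Vector Sector Bounds Are Incremental Graphs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biertümpfel, Hu, Dullerud and Seiler showed that the input/output pairs allowed by scalar sector bounds are exactly the increments of one piecewise linear function. We determine what remains true for $m$ channels, each with $n$ inputs, $p$ outputs and a Euclidean sector bound. The allowed pairs are the increments of a single function if and only if $p=1$. The full-block multipliers are the complete set of incremental quadratic constraints of a single semialgebraic function if and only if $p\le n$ or $(m,n,p)=(1,1,2)$. A piecewise linear function achieves this only for $n=p=1$. The main tool is a dimension-free packing inequality. For a nonexpansive map on a convex set $\Omega$, the increments with $|dv|^2-|dw|^2\le\delta^2$ contain no more $8000\delta$-separated points than $\Omega$ contains $\delta$-separated points. This extends the Ewald–Larman–Rogers theorem, in the sharpened form of Fu, Pokorný and Rataj, from convex sets to arbitrary nonexpansive maps.

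## I. Introduction

This paper studies the increments of static nonlinearities with vector-valued inputs and outputs. Such a nonlinearity usually enters a stability analysis through Quadratic Constraints (QCs) on its input/output pairs or on their differences. For sector bounds, the complete set of QCs is given by the full-block multipliers [1], [2].

Biertümpfel, Hu, Dullerud and Seiler [3, Lemma 5] proved that the pairs of *all* non-repeated, scalar, sector-bounded nonlinearities are the increments of *one* piecewise linear function. Building on [4], they used this identity to describe the full-block multipliers by copositivity conditions. Many nonlinearities, such as norm clipping, projections and sorting, act on vectors instead. Some of them have incremental QCs beyond their sector bound [4], [5]. We ask when the increments of one function can fill a vector sector, and when such additional QCs must exist.

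Section IV answers both questions for channels of a common size with Euclidean sector bounds (Theorem 2). The increments of a map $\mathbb R^n\to\mathbb R^p$ depend on $2n$ parameters and the sector has dimension $n+p$, so one might expect the condition $p\le n$. This is indeed the condition for filling the interior. However, the boundary has dimension $n+p-1$, and we show that a function whose increments stay in the sector reaches at most an $n$-dimensional part of it (Corollary 1). No regularity is assumed. The bound follows from a packing inequality whose constant is independent of $n$ and $p$ (Theorem 1).

The closest earlier results come from convex geometry. Ewald, Larman and Rogers [6] proved that the directions of segments on the boundary of a convex body in $\mathbb R^n$ have $\sigma$-finite $(n-2)$-dimensional measure. Fu, Pokorný and Rataj [7, Theorem A] obtained the same bound, in Minkowski content, for pairs of a direction and a normal. Both follow from Theorem 1 applied to the reflection in a convex set. Our proof borrows the covering strategy of [6]. A general nonexpansive map has no underlying convex body, so the sets used in the covering require a different construction. Ciosmak [8] studies the regions on which a nonexpansive map is isometric, with the different aim of disintegrating measures.

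**Notation:** The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. For a set $X$, let $\mathbb RX:=\{tz:t\in\mathbb R,\ z\in X\}$. Hausdorff measure of dimension $k$ is denoted by $\mathcal H^k$. The packing number $\operatorname{pack}(X,\delta)$ is the supremum of the sizes of finite subsets of $X$ with pairwise distances greater than $\delta$. If $\operatorname{pack}(X,\delta)=O(\delta^{-k})$ as $\delta\to0$, then $\mathcal H^k(X)<\infty$.

## II. Problem Formulation

Fix integers $m,n,p\ge1$. We consider $m$ channels, each with $n$ inputs and $p$ outputs.

**Definition 1 (Sector Bound).** A function $\phi:\mathbb R^n\to\mathbb R^p$ lies in the sector with center $C\in\mathbb R^{p\times n}$ and radius $r>0$ if $|\phi(v)-Cv|\le r|v|$ for all $v$.

The change of variables $w\mapsto(w-Cv)/r$ preserves every property classified below. We therefore take $C=0$ and $r=1$. For $z=(v,w)\in\mathbb R^n\times\mathbb R^p$, define
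$$
\pi z:=v,\qquad q(z):=|v|^2-|w|^2,\qquad \mathcal S:=\{z:q(z)\ge0\}.
$$
We group coordinates by channel. The input/output pairs of all non-repeated nonlinearities in the sector then form the product $\mathcal S^m$.

For a nonempty set $X$, let $\mathcal M(X)$ be the set of symmetric matrices $M$ with $z^\top Mz\ge0$ on $X$. The full-block multipliers are $\mathcal M_{\rm fb}:=\mathcal M(\mathcal S^m)$.

**Definition 2 (Incremental Graph).** The incremental graph of a function $f$ with domain $\Omega$ is
$$
\mathcal I(f):=\{(x-y,\ f(x)-f(y)):x,y\in\Omega\}.
$$

For a single channel, $\mathcal I(f)\subset\mathcal S$ means that $f$ is nonexpansive.

**Definition 3 (Exactness).** A function $F:\mathbb R^{mn}\to\mathbb R^{mp}$ is

- *exact* if $\mathcal I(F)=\mathcal S^m$;
- *interior-exact* if $\operatorname{int}\mathcal S^m\subset\mathcal I(F)\subset\mathcal S^m$;
- *QC-exact* if $\mathcal M(\mathcal I(F))=\mathcal M_{\rm fb}$.

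Each property implies the next. In these coordinates, [3, Lemma 5] states that the elementwise absolute value is exact when $n=p=1$. Our goal is to find all $(m,n,p)$ for which functions of each type exist.

## III. Background

### A. Quadratic Constraints

The first lemma restates QC-exactness geometrically.

**Lemma 1.** A function $F$ is QC-exact if and only if $\overline{\mathbb R\mathcal I(F)}=\mathcal S^m$. In that case $F(v)=(f_1(v_1),\dots,f_m(v_m))$ with each $f_i$ nonexpansive, and $\mathcal I(F)=\prod_i\mathcal I(f_i)$.

*Proof.* For any nonempty $X$ we have $\mathcal M(X)=\mathcal M(\overline{\mathbb RX})$. Let $z_0$ be a unit vector outside $\overline{\mathbb RX}$. By compactness of the sphere, $(z_0^\top z)^2\le\theta|z|^2$ on $X$ for some $\theta<1$. Thus $\theta I-z_0z_0^\top\in\mathcal M(X)$, and this QC excludes $z_0$. Hence $\mathcal M(X)$ determines $\overline{\mathbb RX}$, which proves the equivalence.

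The inclusion $\mathcal I(F)\subset\mathcal S^m$ gives $|F_i(x)-F_i(y)|\le|x_i-y_i|$ in each channel. The remaining claims follow. ∎

The next lemma is a form of the mean value inequality.

**Lemma 2.** Let $f:\mathbb R^n\to\mathbb R^p$ be nonexpansive. Let $\mathcal A$ be a compact set of matrices of norm at most one that contains $Df(x)$ for almost every $x$. If $e,d$ are unit vectors with $(e,d)\in\overline{\mathbb R\mathcal I(f)}$, then $d=Ae$ for some $A\in\mathcal A$.

*Proof.* Fix $v$. Integration along lines parallel to $v$ gives
$$
d^\top(f(x+v)-f(x))\le\max_{A\in\mathcal A}d^\top Av
$$
for almost every $x$, and hence for every $x$ by continuity. Since $\mathcal I(f)=-\mathcal I(f)$, the inequality $d^\top w\le\max_A d^\top Av$ extends to $\overline{\mathbb R\mathcal I(f)}$. Thus $d^\top Ae\ge1$ for some $A$. As $|Ae|\le1$, this forces $Ae=d$. ∎

### B. Classes of Functions

A function is *piecewise linear* if it is continuous and is affine on each of finitely many polyhedra covering its domain.

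We use *definable* to mean definable in a fixed o-minimal expansion of the real field. Semialgebraic functions are always definable. By [9], one can also include all functions built from these and the exponential, such as tanh and softmax.

The dimension of a definable set is the largest $k$ for which some coordinate projection to $\mathbb R^k$ has nonempty interior. We use the following standard facts [10].

1. A definable function on $\mathbb R^n$ is $C^3$ on a definable open set of full measure.
2. Definable maps do not increase dimension. If a definable map on $X$ has fibers of dimension at most $k$ and an image of dimension at most $l$, then $\dim X\le k+l$.
3. The dimension of a finite union is the largest dimension of its members, and $\dim(\overline X\setminus X)<\dim X$ for nonempty $X$.

## IV. Main Result

We first bound the set of increments near the boundary of the sector. We then use this bound in the classification.

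### A. Increments Near the Sector Boundary

Let $\Omega\subset\mathbb R^n$ be convex and let $f:\Omega\to\mathbb R^p$ be nonexpansive. For $\delta\ge0$, define
$$
Z_\delta(f):=\{z\in\mathcal I(f):q(z)\le\delta^2\}.
$$
The idea is to cover $Z_1(f)$ by convex sets whose shrunken projections fit, without overlap, into a neighborhood of $\Omega$. These sets are built from averages of points on the graph of $f$.

Let $\mathcal P$ be the set of finitely supported probability measures on $\Omega$, and let $\varepsilon_x$ be the point mass at $x$. For $\mu\in\mathcal P$ and $x\in\Omega$, define
$$
\begin{aligned}
z_\mu=(v_\mu,w_\mu)&:=\int(y,f(y))\,d\mu(y),\\
\sigma(\mu)&:=\tfrac12\iint\big(|y-y'|^2-|f(y)-f(y')|^2\big)\,d\mu(y)\,d\mu(y'),\\
c_x(\mu)&:=|v_\mu-x|^2+\sigma(\mu).
\end{aligned}
$$
The integrand in $\sigma$ is nonnegative. Hence $\sigma\ge0$, and for $\mu,\nu\in\mathcal P$,
$$
\nu\le t\mu\quad\Longrightarrow\quad\sigma(\nu)\le t^2\sigma(\mu).\tag{1}
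$$
Expanding the squares gives $\sigma(\mu)=\int q(y,f(y))\,d\mu-q(z_\mu)$. This identity is familiar from proofs of Kirszbraun's theorem [11]. It implies
$$
\sigma\Big(\frac{\mu+\nu}2\Big)=\tfrac12\sigma(\mu)+\tfrac12\sigma(\nu)+\tfrac14q(z_\mu-z_\nu),\tag{2}
$$
$$
c_x(\mu)=\int\big(|y-x|^2-|f(y)|^2\big)\,d\mu(y)+|w_\mu|^2.\tag{3}
$$
By (3), the function $c_x$ is convex on $\mathcal P$. Also $c_x(\varepsilon_x)=0$. Now set
$$
E_x:=\Big\{z_{\mu_1}-z_{\mu_2}:\ \mu_1,\mu_2\in\mathcal P,\ c_x\Big(\frac{\mu_1+\mu_2}2\Big)\le1\Big\},
\qquad K_x:=x+\tfrac14\pi E_x.
$$
The set $E_x$ is convex, is symmetric, and contains $0$.

**Lemma 3.** These sets have the following properties.

(i) Every $z\in Z_1(f)$ belongs to some $E_x$.

(ii) Every $h\in E_x$ satisfies $q(h)\ge-12$.

(iii) Every point of $K_x$ is within distance $1$ of a point of $\Omega$.

*Proof.* For (i), write $z=z_{\varepsilon_a}-z_{\varepsilon_b}$ and take $x=(a+b)/2$. By (2), $c_x((\varepsilon_a+\varepsilon_b)/2)=q(z)/4\le1$.

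Next let $h=z_{\mu_1}-z_{\mu_2}$, where $\mu:=(\mu_1+\mu_2)/2$ satisfies $c_x(\mu)\le1$. By (1), $\sigma(\mu_i)\le4\sigma(\mu)$. Then (2) gives
$$
q(h)=4\sigma(\mu)-2\sigma(\mu_1)-2\sigma(\mu_2)\ge-12\sigma(\mu)\ge-12.
$$
This proves (ii). Finally, $v_\mu+\frac14\pi h=\frac34v_{\mu_1}+\frac14v_{\mu_2}$ belongs to $\Omega$, and $|v_\mu-x|\le1$. This proves (iii). ∎

The key step is the next lemma. It plays the role that the engulfing property of Macbeath regions plays in [6].

**Lemma 4.** If $K_x$ and $K_{x'}$ contain points at distance at most $3$, then $E_{x'}\subset400E_x$.

*Proof.* Choose $h=z_{\mu_1}-z_{\mu_2}\in E_x$ and $h'=z_{\mu_1'}-z_{\mu_2'}\in E_{x'}$ with
$$
\big|(x+\tfrac14\pi h)-(x'+\tfrac14\pi h')\big|\le3.\tag{4}
$$
Take any $g=z_{\nu_1}-z_{\nu_2}\in E_{x'}$. Let $\mu,\mu',\nu$ be the averages of the three pairs of measures. The pairs are chosen so that $c_x(\mu)$, $c_{x'}(\mu')$ and $c_{x'}(\nu)$ are at most $1$. Define the probability measures
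$$
\kappa:=\tfrac12(\mu'+\nu),\qquad \eta:=\tfrac12(\mu_1'+\nu),\qquad \mu_\pm:=\mu\pm\tfrac14(\mu_1-\mu_2).
$$

Convexity gives $c_{x'}(\kappa)\le1$. Since $\eta\le2\kappa$ and $\mu_+\le\frac32\mu$, (1) gives $\sigma(\eta)\le4$ and $\sigma(\mu_+)\le\frac94$. Moreover,
$$
v_\eta=v_\kappa+\tfrac14\pi h',\qquad v_{\mu_+}=v_\mu+\tfrac14\pi h.
$$
We have $|v_\kappa-x'|\le1$ and $|v_\mu-x|\le1$. Thus (4) yields $|v_\eta-v_{\mu_+}|\le5$. By (2),
$$
\sigma\Big(\frac{\eta+\mu_+}2\Big)\le2+\frac98+\frac{25}4=\frac{75}8.
$$

We now move the mean back toward $x$ by replacing $\mu_+$ with $\mu_-$. Let $\lambda:=(\eta+\mu_-)/2$. Since $\mu_-\le3\mu_+$, (1) gives $\sigma(\lambda)\le9\cdot\frac{75}8$. Also $v_\lambda=v_\mu+\frac12(v_\eta-v_{\mu_+})$, so $|v_\lambda-x|\le\frac72$. Therefore
$$
c_x(\lambda)\le\frac{675}8+\frac{49}4<100,\qquad \lambda\ge\tfrac18(\nu_1+\nu_2).
$$

Set $\lambda_0:=\frac1{100}\lambda+\frac{99}{100}\varepsilon_x$. Convexity gives $c_x(\lambda_0)\le1$. The two measures $\lambda_0\pm\frac1{800}(\nu_1-\nu_2)$ belong to $\mathcal P$ and have average $\lambda_0$. Their values of $z$ differ by $g/400$. Hence $g/400\in E_x$. ∎

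**Theorem 1.** Let $\Omega\subset\mathbb R^n$ be convex and let $f:\Omega\to\mathbb R^p$ be nonexpansive. For every $\delta>0$,
$$
\operatorname{pack}\big(Z_\delta(f),\,8000\,\delta\big)\le\operatorname{pack}(\Omega,\delta).\tag{5}
$$

*Proof.* Replacing $f(x)$ by $f(\delta x)/\delta$, we may assume $\delta=1$. Let $z_1,\dots,z_N\in Z_1(f)$ have pairwise distances greater than $8000$. By Lemma 3(i), choose $x_k$ with $z_k\in E_{x_k}$.

Call $k$ and $l$ *neighbors* if $K_{x_k}$ and $K_{x_l}$ contain points at distance at most $3$. Choose a maximal set $J$ of indices in which no two distinct indices are neighbors. Every $k$ has a neighbor $j(k)\in J$, possibly itself. Lemma 4 gives $z_k\in400E_{x_{j(k)}}$. Hence
$$
y_k:=x_{j(k)}+\frac{\pi z_k}{1600}\in K_{x_{j(k)}}.
$$

We claim that $|y_k-y_l|>3$ for $k\ne l$. If $j(k)\ne j(l)$, this holds by the choice of $J$. Suppose instead that $j(k)=j(l)=j$ and $|y_k-y_l|\le3$. By convexity and symmetry, $h:=(z_k-z_l)/800$ belongs to $E_{x_j}$. It satisfies $|\pi h|=2|y_k-y_l|\le6$. Lemma 3(ii) gives
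$$
|h|^2=2|\pi h|^2-q(h)\le84.
$$
Thus $|z_k-z_l|<8000$, a contradiction. This proves the claim.

By Lemma 3(iii), each $y_k$ can be moved into $\Omega$ by a distance of at most $1$. The resulting $N$ points have pairwise distances greater than $1$. ∎

The proof never uses finite dimension, so (5) also holds for maps between real Hilbert spaces.

Let $T(f)$ be the set of pairs $(e,d)$ of unit vectors such that $t(e,d)\in\mathcal I(f)$ for some $t>0$. These are the input and output directions along which $f$ attains its sector bound.

**Corollary 1.** If $f:\mathbb R^n\to\mathbb R^p$ is nonexpansive, then $Z_0(f)$ has $\sigma$-finite $\mathcal H^n$ measure and $T(f)$ has $\sigma$-finite $\mathcal H^{n-1}$ measure.

*Proof.* Let $f_R$ be the restriction of $f$ to the ball $|x|\le R$, for $R=1,2,\dots$. Theorem 1 gives $\operatorname{pack}(Z_0(f_R),\delta)=O(\delta^{-n})$. Taking the union over $R$ proves the first claim.

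If $|f(x)-f(y)|=|x-y|$, then equality in the triangle inequality shows that $f$ is affine on $[x,y]$. Hence $Z_0(f_R)$ is star-shaped about $0$. Let $T_R$ consist of the $\xi\in T(f)$ with $\xi/R\in Z_0(f_R)$. The map $(t,\xi)\mapsto t\xi$ is a bi-Lipschitz embedding of $[\frac1{2R},\frac1R]\times T_R$ into $Z_0(f_R)$. It follows that $\operatorname{pack}(T_R,\delta)=O(\delta^{-(n-1)})$. The sets $T_R$ cover $T(f)$. ∎

Both dimensions are attained, for all $n$ and $p$, by $f(x)=|x|\,d$ with a fixed unit vector $d$.

### B. Comment on Convex Sets

We explain how Theorem 1 contains the results of [6] and [7]. Let $K\subset\mathbb R^n$ be nonempty, closed and convex, with projection $P_K$. The reflection $f:=2P_K-I$ is nonexpansive.

Suppose a segment $[a,a+\ell e]\subset K$, with $|e|=1$, lies in a supporting hyperplane with outer unit normal $u$. Then $f(a+se+tu)=a+se-tu$ for $0\le s\le\ell$ and $t\ge0$. Thus
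$$
(se+tu,\ se-tu)\in Z_0(f).
$$
For $s,t\in[\ell/2,\ell]$, this parametrization by $(s,t,e,u)$ is bi-Lipschitz. Fix $\ell$ and a bound on $|a|$. By Theorem 1, the corresponding pairs $(e,u)$ have packing number $O(\delta^{-(n-2)})$. A countable union gives [7, Theorem A], and discarding $u$ gives the theorem of [6].

### C. Classification of Exact Functions

Two more lemmas are needed. The first supplies the construction for $p\le n$. Let $\operatorname{sat}_R$ be the projection of $\mathbb R^n$ onto the ball $|x|\le R$, also known as radial saturation. The reflection $\rho_R:=2\operatorname{sat}_R-I$ is nonexpansive and semialgebraic, and $\mathcal I(\rho_R)=R\,\mathcal I(\rho_1)$.

**Lemma 5.** Let $n\ge2$, and let $v,w\in\mathbb R^n$ satisfy $|w|<|v|$. For all sufficiently large $R$, the pair $(v,w)$ is an increment of $\rho_R$ between two points of norm at most $R^2$.

*Proof.* Put $a:=(v+w)/2$ and $b:=(v-w)/2$. Then $a^\top b>0$, so $b=sa+tu$ for some $s>0$, $t\in\mathbb R$ and unit vector $u\perp a$. Define
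$$
\ell:=\sqrt{R^2-|a|^2/4},\qquad y_\pm:=\ell u\pm\frac a2,\qquad s_\pm:=s\pm\frac t{2\ell}.
$$
Then $|y_\pm|=R$, $y_+-y_-=a$ and $s_+y_+-s_-y_-=b$. For large $R$ we have $0<s_\pm\le R-1$. The map $\rho_R$ therefore sends $(1+s_\pm)y_\pm$ to $(1-s_\pm)y_\pm$. The resulting increment is $(a+b,a-b)=(v,w)$. ∎

The second lemma treats the case in which counting parameters is inconclusive.

**Lemma 6.** Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R^{n+1}$ be definable and nonexpansive. Then some pair $(e,d)$ of unit vectors lies outside $\overline{\mathbb R\mathcal I(f)}$.

*Proof.* Let $U$ be a definable open set of full measure on which $f$ is $C^3$. Define
$$
\mathcal A:=\overline{Df(U)},\qquad \mathcal A_0:=\{A\in\mathcal A:A^\top A=I\},\qquad U_0:=\{x\in U:Df(x)\in\mathcal A_0\}.
$$
We have $\dim\mathcal A\le n$. We claim that $\dim\mathcal A_0\le n-1$. The sets $\mathcal A\setminus Df(U)$ and $Df(U_0\setminus\operatorname{int}U_0)$ have dimension at most $n-1$. It remains to bound the dimension of $Df(\operatorname{int}U_0)$.

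On $\operatorname{int}U_0$ we apply the classical Gauss calculation. Differentiating $Df^\top Df=I$ shows that $\partial_{ij}f\cdot\partial_kf$ is antisymmetric in $(j,k)$. It is also symmetric in $(i,j)$, so it vanishes. Thus $\partial_{ij}f=H_{ij}u$, where $u$ is a unit normal to the range of $Df$. Differentiating once more gives
$$
H_{ij}H_{kl}=-\partial_{ijl}f\cdot\partial_kf=H_{il}H_{kj}.
$$
Hence $\operatorname{rank}H\le1$. The derivative of $x\mapsto Df(x)$ is the linear map $\xi\mapsto u(H\xi)^\top$, whose rank is at most $1<n$. By Sard's theorem, no coordinate projection of $Df(\operatorname{int}U_0)$ to $\mathbb R^n$ has interior. This proves the claim.

For $A\in\mathcal A$, the unit vectors with $|Ae|=1$ form the unit sphere of $\ker(I-A^\top A)$. This sphere has dimension $n-1$ if $A\in\mathcal A_0$, and at most $n-2$ otherwise. Therefore
$$
\dim\{(e,Ae):A\in\mathcal A,\ |e|=|Ae|=1\}\le2n-2.
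$$
The set of all pairs of unit vectors has dimension $2n-1$. Lemma 2 completes the proof. ∎

**Theorem 2.** Consider $m$ channels, each with $n$ inputs and $p$ outputs.

(a) An exact function exists if and only if $p=1$.

(b) An interior-exact function exists if and only if $p\le n$.

(c) A QC-exact function always exists.

(d) A definable QC-exact function exists if and only if $p\le n$ or $(m,n,p)=(1,1,2)$. It can then be chosen semialgebraic.

(e) A piecewise linear QC-exact function exists if and only if $n=p=1$.

*Proof.* Each construction below applies one map $f$ in every channel. Each necessity argument uses the decomposition $F=(f_1,\dots,f_m)$ from Lemma 1.

**(a)** ($\Leftarrow$) Take $f(x)=|x|$. Given $|w|\le|v|$, choose $\theta\in[0,1]$ with $w=(2\theta-1)|v|$. The increment between $\theta v$ and $(\theta-1)v$ is $(v,w)$. This is the construction of [3], applied along the line spanned by $v$.

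($\Rightarrow$) If $F$ is exact, then $Z_0(f_1)=\{q=0\}$. This set contains a manifold of dimension $n+p-1$. Corollary 1 forces $p=1$.

**(b)** ($\Leftarrow$) By (a), we may assume $2\le p\le n$. Let $\Pi$ select the first $p$ coordinates of $\mathbb R^n$. Choose centers $x_1,x_2,\dots$ with $|x_k-x_l|\ge2(k^2+l^2)$ for $k\ne l$. Set
$$
f(x):=\Pi\rho_k(x-x_k)\qquad\text{for }|x-x_k|\le k^2.
$$
We have $|f|\le k^2$ on the $k$-th ball, and balls $k$ and $l$ are at least $k^2+l^2$ apart. Thus $f$ is nonexpansive on their union. By Kirszbraun's theorem [11], it has a nonexpansive extension to $\mathbb R^n$. Lemma 5, applied with $w$ padded by zeros, gives $\operatorname{int}\mathcal S\subset\mathcal I(f)$.

($\Rightarrow$) The set $\mathcal I(f_1)$ is a Lipschitz image of $\mathbb R^{2n}$. If $p>n$, it has measure zero in $\mathbb R^{n+p}$.

**(c)** Choose a dense sequence $d_k$ in the unit sphere of $\mathbb R^p$, and centers $x_k$ with pairwise distances greater than $2$. The map
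$$
f(x):=\sum_k\max\{0,\,1-|x-x_k|\}\,d_k
$$
is nonexpansive. As in (a), its increments include every $(v,td_k)$ with $|t|\le|v|\le1$. These pairs are dense in $\mathcal S\cap\{|v|\le1\}$. Hence $\overline{\mathbb R\mathcal I(F)}=\mathcal S^m$, and Lemma 1 applies.

**(d)** ($\Leftarrow$) The case $p=1$ follows from (a). For $2\le p\le n$, take $f=\Pi\rho_1$. Given a point of $\operatorname{int}\mathcal S^m$, Lemma 5 provides one radius $R$ that works in all $m$ channels. The point then belongs to $R\,\mathcal I(F)$, so $F$ is QC-exact.

Now let $(m,n,p)=(1,1,2)$. Define $\tau(s):=(\sqrt{1-s},\sqrt s)$ on $[0,1]$. Extend $\tau$ to $[0,8]$ by letting $\tau(s+1)$ be the rotation of $\tau(s)$ through a quarter turn counterclockwise. Set $f(x):=\int_0^x\tau$ on $[0,8]$, and extend $f$ by constants. This function is semialgebraic and nonexpansive. For $s,t\in[0,4]$, put
$$
\gamma_t(s):=\int_0^1\tau(s+\theta t)\,d\theta.
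$$
The $\gamma_t$ form a continuous family of closed curves. The curve $\gamma_0$ runs once around the unit circle. Also $\gamma_4\equiv0$, because $\tau(s+2)=-\tau(s)$. By invariance of the winding number, every $w$ with $|w|<1$ equals $\gamma_t(s)$ for some $s$ and some $t>0$. Then
$$
t(1,w)=(t,\ f(s+t)-f(s))\in\mathcal I(f).
$$
Hence $f$ is QC-exact.

($\Rightarrow$) For definable $F$, the set $\overline{\mathbb R\mathcal I(F)}$ has dimension at most $2mn+1$. The set $\mathcal S^m$ has dimension $m(n+p)$. Thus QC-exactness requires $m(p-n)\le1$. If $p>n$, this means $m=1$ and $p=n+1$. Lemma 6 then forces $n=1$.

**(e)** ($\Leftarrow$) This is [3, Lemma 5].

($\Rightarrow$) Lemma 1 gives $\overline{\mathbb R\mathcal I(f_1)}=\mathcal S$. Apply Lemma 2 with the finite set of Jacobians of $f_1$. Each Jacobian $A$ accounts for a set of unit pairs $(e,Ae)$ of dimension at most $\min(n,p)-1$. These sets must cover all unit pairs, which form a set of dimension $n+p-2$. Hence $n=p=1$. ∎

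### D. Consequences for Stability Analysis

For $n\ge2$, the proof of Theorem 2(d) identifies all incremental QCs of $m$ radial saturations on $\mathbb R^n$. They are exactly the full-block multipliers of the sectors $w_i^\top(v_i-w_i)\ge0$. By the S-lemma, for $m=1$ they are the matrices satisfying
$$
M\succeq\lambda\begin{bmatrix}0&I\\ I&-2I\end{bmatrix}\qquad\text{for some }\lambda\ge0.
$$
Thus no static incremental QC improves on the sector bound for norm clipping. In contrast, by Theorem 2(e), every piecewise linear nonexpansive map with $(n,p)\ne(1,1)$ has an incremental QC that its sector bound does not imply.

The failure of exactness has a dynamical consequence even when there are no additional QCs. For $p\ge2$, loop gain exactly one is generically enough to make an equilibrium attractive.

**Corollary 2.** Let $p\ge2$, and let $f:\mathbb R^n\to\mathbb R^p$ be nonexpansive. For almost every $W\in\mathbb R^{n\times p}$, the following holds with $B:=W/\|W\|$ and every $b\in\mathbb R^n$. If the system
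$$
x(k+1)=Bf(x(k))+b\tag{6}
$$
has an equilibrium, then that equilibrium is globally asymptotically stable.

*Proof.* Take $W$ with independent standard Gaussian entries. Almost surely its largest singular value is simple. There are then unit vectors $e,d$ with $Bd=e$, such that $|Bw|=|w|$ only for $w\in\mathbb Rd$. By orthogonal invariance, $(e,d)$ is uniformly distributed, up to sign, on a product of spheres of dimension $n+p-2>n-1$. By Corollary 1, almost surely none of the pairs $(\pm e,\pm d)$ belongs to $T(f)$.

Let $\Psi(x):=Bf(x)+b$. Suppose $|\Psi^2(x)-\Psi^2(y)|=|x-y|=t>0$. Both steps must preserve the distance. The first gives $\Psi(x)-\Psi(y)=\pm te$, and the second gives $f(\Psi(x))-f(\Psi(y))=\pm td$. This is impossible. Hence $\Psi^2$ strictly decreases all nonzero distances.

Let $x^*$ be an equilibrium. The distance $|x(k)-x^*|$ is nonincreasing, which proves stability. Any limit point $y$ of the trajectory satisfies $|\Psi^2(y)-x^*|=|y-x^*|$. Therefore $y=x^*$. ∎

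## V. Examples

The assumption $p\ge2$ in Corollary 2 is necessary. Take the exact function $f(x)=|x|$ and $b=0$. Every $B\in\mathbb R^{n\times1}$ of norm one is a unit vector, and all points $tB$ with $t\ge0$ are equilibria of (6).

The second example shows that the tolerance $\delta^2$ in Theorem 1 has the correct order. Let $n=p=2$, $\Omega=[0,1]\times[-1,1]$ and
$$
f(x)=x_1(\cos x_2,\ \sin x_2).
$$
The Jacobian has orthogonal columns of lengths $1$ and $x_1$, so $f$ is nonexpansive. The increment between $(s,\theta)$ and $(0,\theta-t)$ is
$$
z=(s,\ t,\ s\cos\theta,\ s\sin\theta),\qquad q(z)=t^2.
$$
Let $s\in[\frac12,1]$, $\theta\in[0,1]$ and $t\in[0,L\delta]$, where $1\le L\le1/\delta$. This parametrization is uniformly bi-Lipschitz. For each fixed $C$, it follows that $\operatorname{pack}(Z_{L\delta}(f),C\delta)$ is at least a constant multiple of $L\delta^{-2}$. On the other hand, $\operatorname{pack}(\Omega,\delta)=O(\delta^{-2})$. Hence the tolerance cannot be enlarged by an unbounded factor, whatever constant replaces $8000$.

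## VI. Conclusion

The identity between scalar sectors and incremental graphs extends to Euclidean vector sectors exactly when the channel outputs are scalar. With two or more outputs, every nonexpansive function misses almost all of the sector boundary. This follows from a dimension-free packing inequality that also contains the Ewald–Larman–Rogers theorem. At the level of QCs, a construction from radial saturation replaces the piecewise linear function when $2\le p\le n$. For $p>n$, a definable replacement exists only for a single channel with one input and two outputs. We have not optimized the constant in Theorem 1 or treated channels of unequal sizes.
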